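# How many dimensions does Gaussian universality need? Kernel regression on the sphere at every sample size

Claude

*Autonomous unpublished manuscript*

## Abstract

A widely used formula predicts the risk of kernel ridge regression by treating the kernel's eigenfunctions as independent Gaussian features. For general kernels on the sphere $\mathbb S^{d-1}$, it has been justified when the sample size $n$ is polynomial in $d$. We determine its accuracy for all $n$ and $d$. Over all rotation-invariant kernels, all square-integrable targets and all ridges at least as large as the kernel's diagonal, its worst relative error for the expected excess risk is $\exp(-\Theta(\min\{d,\log n\}))$. The formula is therefore uniformly asymptotically exact if and only if $d\to\infty$, however slowly, and is polynomially accurate if and only if $d\in\Omega(\log n)$. When $d\ge C\log n$ we extend the result to interpolation. It follows that $d\gg\log n$ is the threshold for benign overfitting with a fixed Gaussian kernel. The proofs replace concentration of quadratic forms by a bound on the fourth moment of a single dot product.

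## 1 Introduction

**The Gaussian prediction in kernel regression.** Let $x_1,\dots,x_n$ be independent uniform points on $\mathbb S^{d-1}$, $d\ge3$, with responses $y_j=f(x_j)+\xi_j$ and noise variance $\sigma^2$. Kernel regression with kernel $K$ and ridge $\rho\ge0$ returns
$$\hat f(x)=\mathbf k(x)^\top H^{-1}y,\qquad H=[K(x_i,x_j)]_{i,j}+\rho I,\qquad \mathbf k(x)=(K(x,x_j))_j .$$
Its excess risk given the inputs is $R=\mathbb E_\xi\|\hat f-f\|^2$.

A rotation-invariant kernel has a single eigenvalue $\lambda_k$ on the $N_k$-dimensional space of spherical harmonics of degree $k$. Write $f_k$ for the projection of $f$ on that space. Define $\kappa>0$, $L_k$ and $\Upsilon$ by
$$\frac\rho\kappa+\sum_kN_k\frac{\lambda_k}{\lambda_k+\kappa}=n,\qquad L_k=\frac{\lambda_k}{\lambda_k+\kappa},\qquad \Upsilon=\frac1n\sum_kN_kL_k^2. \tag{1}$$
The *Gaussian design ansatz*, or *eigenframework* [4, 8, 18, 19], predicts that the risk is
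$$\widetilde R=\frac{\sum_k(1-L_k)^2\|f_k\|^2+\Upsilon\sigma^2}{1-\Upsilon}. \tag{2}$$

**The gap between where the formula is used and where it is proved.** Formula (2) underlies the classification of kernels as benign, tempered or catastrophic in [11]. It also underlies the analysis of slowly growing dimension by Medvedev, Vardi and Srebro [12], whose results are conditional on it and who pose its limits of validity as a question for future work.

General proofs of (2) assume that quadratic forms in the eigenfunctions concentrate [6, 15]. On the sphere this is verified by hypercontractivity, which deteriorates with the degree, and the resulting theory covers polynomial sample sizes [7, 13, 15, 22]. At larger sample sizes the degrees being learned are unbounded and can far exceed $d$.

**Contributions.**

- In section 2 we prove a fourth-moment inequality for every positive definite function on the sphere, with constants independent of its degree.
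- In section 3 we bound the relative error of (2) for every $n$, kernel and target. A lower bound matches it up to the constants in the exponent.
- In section 4 we allow arbitrarily small ridges, including $\rho=0$, when $d\ge C\log n$.
- In section 5 we find the dimension threshold for benign overfitting with a fixed Gaussian kernel. This closes the gap between $d=\log_2n$ and $d=\exp(\sqrt{\log n})$ left in [12], and removes the ansatz.

The closest earlier result is that of Misiakiewicz and Saeed [15]. Appendix A discusses it together with the origins of our techniques. All remaining proofs are in appendices B–E.

**Notation and conventions.** Constants $c,C>0$ are absolute and may change between occurrences. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for $L^2$ and operator norms, and $\|\cdot\|_K$ for the reproducing kernel norm. For kernels and matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. Inside expectations, $x,x'$ are uniform points independent of each other and of the data. We write $g(X)=(g(x_j))_j$, and
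$$K_0=K(x,x),\qquad \varepsilon=e^{-d}+1/n .$$

## 2 A fourth-moment inequality for positive definite functions

A positive semidefinite kernel $F(x\cdot x')$ with $F(1)\le1$ is a dot product of feature vectors of norm at most one, so $\mathbb EF^4\le\mathbb EF^2$. Near-equality would mean that the second moment comes from pairs of almost parallel feature vectors. Our first result excludes this when $d$ is large and $\mathbb EF^2$ is small.

**Theorem 1.** *There are absolute constants $c_0\in(0,1)$ and $d_0$ with the following property. Let $d\ge d_0$, let $F(x\cdot x')$ be a continuous positive semidefinite kernel with $F(1)\le1$, and put $g=\mathbb EF(x\cdot x')^2$. For every $a\ge e^{-c_0d}$,*
$$\mathbb P\big(F(x\cdot x')^2\ge a\big)\le\Big(\frac{3g}{a^2}\Big)^4+\frac{3g}{a^2}e^{-3c_0d}. \tag{3}$$
*Consequently,*
$$\mathbb EF(x\cdot x')^4\le85\,g\,\big(e^{-c_0d}+g^{1/3}\big). \tag{4}$$

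**Moment bounds survive conditioning on data.** Kernel regression involves posterior covariance kernels, which are random and not rotation invariant. They are, however, dominated by the prior kernel, and this is enough.

**Lemma 1.** *If $0\preceq P\preceq K$ are continuous kernels, then $\mathbb EP(x,x')^m\le\mathbb EK(x,x')^m$ for every integer $m\ge1$.*

Indeed, $K^m-P^m=(K-P)\sum_{i<m}K^iP^{m-1-i}$, with pointwise products, is positive semidefinite by the Schur product theorem. Its integral is therefore nonnegative.

## 3 The Gaussian prediction is accurate at every sample size

**Model and main result.** We assume the following throughout. The kernel and target may depend on $n$ and $d$.

**A1.** $K$ is continuous, positive semidefinite and rotation invariant.

**A2.** $f\in L^2(\mathbb S^{d-1})$. The $\xi_j$ are independent of each other and of the inputs, with mean zero and variance $\sigma^2\ge0$.

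**Theorem 2.** *There are absolute constants $c,C$ such that, if $\rho>0$, $\Gamma=1+K_0/\rho$ and $C\Gamma^C\varepsilon^c\le1$, then*
$$|\mathbb ER-\widetilde R|\le C\Gamma^C\varepsilon^c\,\widetilde R .$$

There is no condition on eigenvalue decay or target smoothness, and no upper bound on $n$. The ridge is not multiplied by $n$, so bounded $\Gamma$ includes Gaussian process regression at a fixed noise level. Since the bound is multiplicative, it remains informative when the risk is very small.

The first step of the proof concerns the posterior variance at a test point. By the Efron–Stein inequality, its variance is at most of order $n$ times the fourth moment of the posterior covariance. After removing a low-rank part of $K$, lemma 1 and theorem 1 show that this quantity is small. A leave-one-out identity then gives (1). We obtain the risk by changing the ridge at a small fraction of the points and differentiating.

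**The dependence on dimension is necessary.** Let $\mathcal E(n,d)$ be the supremum of $|\mathbb ER/\widetilde R-1|$ over all problems with $\rho>0$, $K_0\le\rho$ and $\widetilde R>0$.

**Theorem 3.** *For all $n\ge2$ and $d\ge3$, $\ \mathcal E(n,d)\ge c\,(e^{-2d}+1/n)$.*

Once $n$ and $d$ exceed an absolute constant, theorems 2 and 3 give
$$\mathcal E(n,d)=\exp\big(-\Theta(\min\{d,\log n\})\big).$$
Thus, as $n\to\infty$, the worst error vanishes exactly when $d\to\infty$. It decays as a power of $n$ exactly when $d\in\Omega(\log n)$.

## 4 Removing the ridge

When $\rho$ is tiny, the high-degree part of the kernel regularises the estimator. Let $\kappa(m)$ solve (1) with $n$ replaced by a real number $m>0$. If $\rho=0$, we assume that infinitely many $\lambda_k$ are positive. For $n\ge3$, put
$$\ell=(\log n)^4,\qquad \chi=\frac{\kappa(n/\ell)}{\kappa(n\ell)}\ge1 .$$

**Theorem 4.** *There are absolute constants $c,C$ with the following property. Suppose $\rho\ge0$, $d\ge C\log n$ and $C\chi^Cn^{-c}\le1$. There is an event $\mathcal G$, determined by the inputs, on which $H$ is invertible, such that $\mathbb P(\mathcal G)\ge1-C/n$ and, for every $f$ and $\sigma$,*
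$$\big|\mathbb E[R\,\mathbf 1_{\mathcal G}]-\widetilde R\big|\le C\chi^Cn^{-c}\,\widetilde R .$$

The condition on $\chi$ is mild.

**Proposition 1.** *Let $\rho=0$, let $d\ge20\log n$, and let $n$ be sufficiently large.*

*(a) If $K(x,x')=\sum_jc_j(x\cdot x')^j$ with $c_j\ge0$, then $\chi\le2\ell^2K_0/\sum_{j\ge3\log n}c_j$.*

*(b) If $K(x,x')=\exp(-\beta|x-x'|^2/2)$, then $\chi\le\exp(C_\beta(\log\log n)^2)$.*

Part (a) covers the Laplace kernel, whose coefficients have order $j^{-3/2}$ [5]. For both kernels at fixed bandwidth, $\chi=n^{o(1)}$. Theorem 4 therefore applies at all large sample sizes up to $e^{d/C}$, including those at the peaks of the multiple-descent curve.

## 5 Benign overfitting with the Gaussian kernel

**Context.** Assuming (2), Medvedev et al. [12] showed that interpolation with a fixed Gaussian kernel can be consistent at $d=\exp(\sqrt{\log n})$, and is inconsistent at $d=\log_2n$.

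**The threshold.** Any divergence of $d/\log n$ is enough at suitable sample sizes, and divergence is necessary.

**Proposition 2.** *Fix $\beta,\sigma>0$, and let $K(x,x')=\exp(-\beta|x-x'|^2/2)$ and $\rho=0$.*

*(a) For every function $\omega(n)\to\infty$ there is a sequence of triples $(n,d,k)$, all tending to infinity, with $d\le\omega(n)\log n$, along which $R\to0$ in probability for every sequence of polynomial targets of degree at most $k$ with $\|f\|\le1$.*

*(b) If $3\le d\le A\log n$, then $\mathbb P(R\ge c_{A,\beta}\,\sigma^2)\ge1/2$ for every target, where $c_{A,\beta}>0$ depends only on $A$ and $\beta$.*

## 6 Limitations and outlook

Theorems 2 and 4 concern expected risk, and theorem 4 excludes an event of probability $O(1/n)$. We have not optimised the exponents. Theorem 3 is a worst-case statement whose kernel depends on $n$, so particular problems may obey (2) in fixed dimension. Whether the condition $d\ge C\log n$ can be removed from theorem 4 remains open.

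We use symmetry to make the mean posterior variance constant and to separate the degrees of the target. For non-uniform inputs, one would expect $\kappa$ to be replaced by a function of location.

# Appendices

## A Related work

**Deterministic equivalents.** Cheng and Montanari [6] prove multiplicative approximations for features with independent coordinates or convex concentration. Misiakiewicz and Saeed [15] require concentration of the leading eigenfunctions together with a near-diagonal Gram matrix for the remainder. They verify these conditions on the sphere at polynomial sample sizes. Their bounds hold with high probability and have sharper rates than ours in that regime. Other work on polynomial scaling includes [7, 10, 13, 22]. Barzilai and Shamir [2] bound the risk under weak assumptions, without establishing (2).

**Interpolation.** Regularisation by the spectral tail is the mechanism identified in [1, 9]. Rakhlin and Zhai [17] showed that interpolation with the Laplace kernel is inconsistent in fixed dimension.

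**Techniques.** The one-point recursion for posterior variances goes back at least to Sollich [19]. Cavity derivations of (2) appear in [18]. The exchangeability argument in lemma 3 is in the spirit of Mourtada and Rosasco [16]. Inequality (6) is a form of Gegenbauer's product formula. Lemma 6 adapts the usual decoupling argument for Gram matrices [13, 21].

## B Proofs and supporting results for section 2

The variable $x\cdot x'$ has density $p_d(t)=b_d(1-t^2)^{(d-3)/2}$, where $b_d$ increases with $d$. Also, $1-(x\cdot x')^2$ has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$ because the likelihood ratio is increasing. Hence
$$\mathbb P(|x\cdot x'|\ge|t|)\le(1-t^2)^{(d-1)/2}. \tag{5}$$

*Proof of theorem 1.* Put $G=F^2$. Choose $t$ of smallest absolute value with $G(t)\ge a$. If there is none, or if $|t|=1$, the probability in (3) is zero. Otherwise it is at most $v=(1-t^2)^{(d-1)/2}$.

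By the Schur product theorem, $G(x\cdot x')=\langle\phi(x),\phi(x')\rangle$ for a feature map with $|\phi|\le1$. Fix $x$, and let $z,z'$ be independent and uniform on $\{z\in\mathbb S^{d-1}:x\cdot z=t\}$. Then $z\cdot z'=s(u):=t^2+(1-t^2)u$, where $u$ has density $p_{d-1}$. Therefore
$$a^2\le G(t)^2=\langle\phi(x),\mathbb E\phi(z)\rangle^2\le|\mathbb E\phi(z)|^2=\mathbb EG(s(u)). \tag{6}$$
For small $c_0$ and large $d_0$, (5) gives $\mathbb P(|u|>1/19)\le a^2/2$. When $|u|\le1/19$,
$$1-s(u)^2=(1-t^2)(1-u)\big(1+u+t^2(1-u)\big)\ge(1-t^2)(1-u^2)(1+0.9t^2).$$
Set $W=(1+0.9t^2)^{(d-3)/2}$. Changing variables in $g=\int Gp_d$ and using $0\le G\le1$,
$$g\ge vW\int_{|u|\le1/19}G(s(u))\sqrt{1-u^2}\,p_{d-1}(u)\,du\ge vWa^2/3 .$$
If $t^2>1/20$, then $W\ge e^{3c_0d}$ for small $c_0$ and large $d_0$. If $t^2\le1/20$, then $\log(1+0.9t^2)\ge-0.85\log(1-t^2)$, so $W\ge v^{-3/4}$ for $d\ge18$. These two cases give (3).

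Finally, $\mathbb EF^4\le ag+\mathbb P(F^2\ge a)$. With $a=\max\{e^{-c_0d},g^{1/3}\}$, the terms in (3) are at most $81ag$ and $3ag$. This proves (4). ∎

## C Proofs and supporting results for section 3

### C.1 Designs with unequal penalties

Scaling $K$ and $\rho$ together changes neither $R$ nor $\widetilde R$, so take $\rho=1$. In sections C.1–C.3, the symbols $O(\cdot)$ and $\lesssim$ hide a factor $C\Gamma^C$. Put
$$\gamma=\min\{c_0/2,1/8\},\quad\delta=\varepsilon^{\gamma/2},\quad M=\lceil\delta^{1/2}n\rceil,\quad p=M/n,\quad h=p^{1/3}.$$
Then $1/n\le\delta\le p^2\le4\delta$. We prove a relative error of $O(h)$. By the hypothesis of theorem 2, we may assume that $d\ge d_0$, that $p\le1/10$, and that each $O(h)$ term below is at most $1/2$ in absolute value.

Define
$$S(\tau)=\sum_k\frac{N_k\lambda_k}{1+\lambda_k\tau},\qquad\tau_*=1/\kappa,\qquad S_*=S(\tau_*).$$
Equation (1) reads $\tau_*(1+S_*)=n$. Hence $n/\Gamma\le\tau_*\le n$ and $1-\Upsilon\ge\tau_*/n\ge1/\Gamma$.

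A *design* $D$ is a finite set of indices $j$, each with an independent uniform point $x_j$ and a deterministic penalty $\rho_j\ge1/2$. It is *admissible* if it has at most $2n$ indices and at least $n/2$ unit penalties. The actual design $D_*$ has $n$ indices, all with unit penalty. We write $D\cup0$ for the design obtained by adjoining the test point $x_0=x$ with unit penalty. Let
$$H_D=[K(x_i,x_j)]+\operatorname{diag}(\rho_j),\qquad P_D(x,x')=K(x,x')-\mathbf k(x)^\top H_D^{-1}\mathbf k(x'),$$
and put $s_D(x)=P_D(x,x)$ and $\bar s_D=\mathbb Es_D(x)$. Then $0\preceq P_D\preceq K$, and
$$s_D(x)=\min_w\Big\{\big\|K(x,\cdot)-\textstyle\sum_jw_jK(x_j,\cdot)\big\|_K^2+\sum_j\rho_jw_j^2\Big\}.$$
In particular, adding points or lowering penalties decreases $s_D$.

Let $\psi_k(x)\in\mathbb R^{N_k}$ list an orthonormal basis of degree-$k$ harmonics, divided by $\sqrt{N_k}$. Thus $|\psi_k(x)|=1$ and $K(x,x')=\sum_kN_k\lambda_k\psi_k(x)\cdot\psi_k(x')$. We usually fix $k$ and suppress it. All bounds are uniform in $k$. Let $\Psi$ have rows $\psi(x_j)$, and define
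$$U_D=H_D^{-1}\Psi,\qquad e_D=\operatorname{tr}\Psi^\top U_D,\qquad\bar e_D=\mathbb Ee_D,\qquad r_D(x)=\psi(x)-U_D^\top\mathbf k(x).$$
So $r_D$ is the residual when the target is $\psi$. Write $u_j$ for row $j$ of $U_D$, and $Z_j=\rho_j+s_{D\setminus j}(x_j)$. Block inversion gives
$$s_{D\setminus j}(x)-s_D(x)=\frac{P_{D\setminus j}(x,x_j)^2}{Z_j},\qquad u_j=\frac{r_{D\setminus j}(x_j)}{Z_j},\qquad e_D-e_{D\setminus j}=\frac{|r_{D\setminus j}(x_j)|^2}{Z_j}. \tag{7}$$
Since $\mathbb E_x\mathbf k\psi^\top=\lambda\Psi$ and $\mathbb E_x\mathbf k\mathbf k^\top=\sum_kN_k\lambda_k^2\Psi_k\Psi_k^\top$, we also have
$$\mathbb E[\psi(x)\cdot r_D(x)]=1-\lambda\bar e_D,\qquad\bar s_D=\sum_kN_k\lambda_k(1-\lambda_k\bar e_{D,k}). \tag{8}$$

Finally, put $q=1-L_k=1/(1+\lambda\tau_*)$ and $b=q^2/(1-\Upsilon)$. The number $b$ is the predicted bias for a unit target of degree $k$. We have $n\lambda q\lesssim1$, and $1/(1+\lambda\tau)\lesssim q$ whenever $\tau\ge n/(2\Gamma)$.

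### C.2 Concentration and linear response

**Lemma 2.** *If $D$ and $D\setminus j$ are admissible, then $\mathbb E(s_{D\setminus j}(x)-\bar s_D)^2\lesssim\delta^2$.*

*Proof.* Delete from $K$ all eigenvalues exceeding $\Lambda=1/(n\delta^2)$. Use a superscript $\circ$ for quantities formed from the resulting kernel. The deleted part has rank at most $K_0n\delta^2$.

The matrix $(H^\circ_{D\cup0})^{-1}-H_{D\cup0}^{-1}$ is positive semidefinite, with at most this rank and with norm at most 2. Its diagonal entries at unit-penalty indices are exchangeable. Therefore
$$\mathbb E\Big[\frac1{1+s_D^\circ(x)}-\frac1{1+s_D(x)}\Big]\le4K_0\delta^2 .$$
Since $0\le s_D^\circ\le s_D\le K_0$, this gives $\mathbb E(s_D-s_D^\circ)^2\lesssim\delta^2$. The same holds for $D\setminus j$.

By rotation invariance, $\mathbb E[s_D^\circ(x)\mid x]$ is constant. Apply the Efron–Stein inequality [3, Theorem 3.1] conditionally on $x$, followed by (7) and lemma 1:
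$$\operatorname{Var}s_D^\circ(x)\le\sum_{i\in D}\mathbb E(s^\circ_{D\setminus i}(x)-s_D^\circ(x))^2\le4\sum_{i\in D}\mathbb EP^\circ_{D\setminus i}(x,x_i)^4\le8n\,\mathbb EK^\circ(x,x')^4 .$$
Here $P^\circ_{D\setminus i}$ is independent of $(x,x_i)$. Theorem 1 applies to $K^\circ/\Gamma$ with $g\le\Lambda$, so the right side is
$$\lesssim n\Lambda(e^{-c_0d}+\Lambda^{1/3})\le\varepsilon^{-\gamma}(\varepsilon^{c_0}+\varepsilon^{(1-\gamma)/3})\le2\delta^2 .$$
This also bounds the single term $\mathbb E(s^\circ_{D\setminus j}-s_D^\circ)^2$. The triangle inequality completes the proof. ∎

**Lemma 3.** *If $D$ is admissible, then $\mathbb E|r_D(x)|^2\lesssim q^2$.*

*Proof.* By (7) and exchangeability, $\mathbb E|r_D(x)|^2\le(2\Gamma^2/n)\,\mathbb E|U_{D\cup0}|^2$. This is $O(1)$ because $H_{D\cup0}\succeq I/2$. Since $q\ge1/(1+n\lambda)$, it remains to bound it by $O((n\lambda)^{-2})$ when $\lambda>0$.

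For any nonempty design, $H\succeq\lambda N_k\Psi\Psi^\top+I/2$. With $B=\Psi^\top U=U^\top HU$, this yields
$$\tfrac12|U|^2\le\operatorname{tr}B-\lambda N_k\operatorname{tr}B^2\le e-\lambda e^2 .$$
Put $z=1-\lambda\bar e$. Jensen's inequality gives $\mathbb E|U|^2\le2\bar ez$. Hence $z\ge0$ and $\mathbb E|U|^2\le2z/\lambda$.

By (8), $\mathbb E|r|^2\ge z^2$. By (7), adding a unit-penalty point therefore decreases $z$ by at least $\lambda z^2/\Gamma$, and so increases $1/z$ by at least $\lambda/\Gamma$. Adding other points cannot increase $z$. Building $D\cup0$ one point at a time gives $z\le2\Gamma/(n\lambda)$, which is the required bound. ∎

Call a design *near* if it is obtained from $D_*$ by adding, deleting or changing the penalty of at most $3M$ indices. Near designs and their one-point deletions are admissible. For a near design put
$$\Delta_D=\sum_{j\in D}\frac1{\rho_j+S_*}-\frac n{1+S_*}=O(np).$$

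**Lemma 4.** *For every near design,*
$$\bar e_D=\frac1{\lambda+\kappa}+b\,\big(\Delta_D+O(np^2)\big).$$

*Proof.* By (7),
$$\bar e_D=\sum_j\mathbb E\,\frac{\psi(x_j)\cdot r_{D\setminus j}(x_j)}{\rho_j+s_{D\setminus j}(x_j)} .$$
Replacing $s_{D\setminus j}(x_j)$ by $\bar s_D$ changes each term by $O(q\delta)$, by Cauchy–Schwarz and lemmas 2 and 3. The numerator has expectation $1-\lambda\bar e_{D\setminus j}$. By (7) and lemma 3, this is $1-\lambda\bar e_D+O(\lambda q^2)$, and $\lambda q^2\lesssim q/n\le q\delta$.

Set $\tau_D=\sum_j(\rho_j+\bar s_D)^{-1}$, which lies in $[n/(2\Gamma),4n]$ and does not depend on $k$. We have shown that $\bar e_D=\tau_D(1-\lambda\bar e_D)+O(nq\delta)$. Thus
$$\bar e_D=\frac{\tau_D}{1+\lambda\tau_D}+O(nq^2\delta). \tag{9}$$
Substitute (9) in (8). Since $n\lambda_kq_k^2\lesssim1$ and $\sum_kN_k\lambda_k=K_0$, we get $\bar s_D=S(\tau_D)+O(\delta)$. Consequently,
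$$\tau_D=\sum_j\frac1{\rho_j+S(\tau_D)}+O(n\delta). \tag{10}$$

Because $D$ is near, (10) implies $\tau_D(1+S(\tau_D))=n+O(np)$. The function $\tau(1+S(\tau))$ has derivative at least one, so $|\tau_D-\tau_*|\lesssim np$. We have $|S'|\le K_0/\tau$ and $|S''|\le2K_0/\tau^2$. In particular, $|S(\tau_D)-S_*|\lesssim p$, and (10) becomes
$$\tau_D=\frac n{1+S(\tau_D)}+\Delta_D+O(np^2).$$
The function $n/(1+S(\tau))$ has value $\tau_*$ and derivative $\Upsilon$ at $\tau_*$. Its second derivative is $O(1/n)$ for $\tau\ge n/(2\Gamma)$. Hence
$$(1-\Upsilon)(\tau_D-\tau_*)=\Delta_D+O(np^2).$$
Finally, expand (9) at $\tau_*$. The first derivative of $\tau/(1+\lambda\tau)$ there is $q^2$, and its second derivative is $O(q^2/n)$ on the same range. ∎

**Lemma 5.** *Let $D$ differ from $D_*$ at no more than $2M$ indices, and contain a group of $M$ indices with common penalty $\theta\in[1,1/h]$. For each $j$ in this group,*
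$$\mathbb E|u_j|^2=\frac b{(\theta+S_*)^2}(1+O(h)).$$

*Proof.* As a function of the group's penalty, $\bar e_D$ is convex, with derivative $-M\mathbb E|u_j|^2$. Therefore
$$\bar e(\theta)-\bar e(\theta+h\theta)\le h\theta M\,\mathbb E|u_j|^2\le\bar e(\theta-h\theta)-\bar e(\theta).$$
All three designs are near. By lemma 4, both outer expressions are of the form
$$b\Big[\frac{h\theta M}{(\theta+S_*)^2}(1+O(h))+O(np^2)\Big].$$
The last term has relative size $O(p\theta/h)$, and $p\theta/h\le p/h^2=h$. ∎

### C.3 Proof of theorem 2

*Variance.* Lemma 5 with $D=D_*$ and $\theta=1$ gives
$$\mathbb E|U_{D_*,k}|^2=\frac{b_k}{n\kappa^2}(1+O(h)). \tag{11}$$
Since $\lambda_kq_k/\kappa=L_k$, the coefficient of $\sigma^2$ in $\mathbb ER$ is
$$\mathbb E|H^{-1}\mathbf k(x)|^2=\sum_kN_k\lambda_k^2\,\mathbb E|U_{D_*,k}|^2=\frac\Upsilon{1-\Upsilon}(1+O(h)).$$

*Bias.* The noiseless expected risk is a bounded, rotation-invariant quadratic form in $f$. The harmonic spaces are inequivalent irreducible representations of the orthogonal group. By Schur's lemma, the form equals $\sum_k\|f_k\|^2\,\mathbb E|r_{D_*,k}(x)|^2$. It thus suffices to show that $\mathbb E|r_{D_*}(x)|^2=b(1+O(h))$.

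Take $\theta=1/h$. Form $D^-$ by raising $M-1$ penalties of $D_*$ to $\theta$. Form $D^+$ by adding $M-1$ points with penalty $\theta$ to $D_*$. Add one further point with penalty $\theta$ to either design and apply lemma 5 to that point. In (7), $Z_j=(\theta+S_*)(1+O(h))$ deterministically. Hence
$$\mathbb E|r_{D^\pm}(x)|^2=b(1+O(h)). \tag{12}$$

Now let $(A,B)$ be either $(D^-,D_*)$ or $(D_*,D^+)$. Let $U^A=U_{A\cup0}$, padded with zero rows if necessary, and let $U^B=U_{B\cup0}$. The function
$$J(U)=2\operatorname{tr}U^\top\Psi-\operatorname{tr}U^\top H_{B\cup0}U$$
attains its maximum $e_{B\cup0}$ at $U^B$. The penalties in $B$ are no larger than those in $A$, so $J(U^A)\ge e_{A\cup0}$. As $H_{B\cup0}\succeq I$,
$$|U^A-U^B|^2\le J(U^B)-J(U^A)\le e_{B\cup0}-e_{A\cup0}.$$
By lemma 4, the right side has expectation $O(bnp)$. At least $n/2$ indices have unit penalty in both designs, and they are exchangeable. Thus $\mathbb E|u_0^A-u_0^B|^2\lesssim bp$. Using (7) and $s_B\le s_A$,
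$$|r_B(x)|=(1+s_B(x))|u_0^B|\le|r_A(x)|+\Gamma|u_0^A-u_0^B|.$$
It follows that $(\mathbb E|r_B|^2)^{1/2}\le(\mathbb E|r_A|^2)^{1/2}+O(\sqrt{bp})$. Together with (12), the two choices of $(A,B)$ give the upper and lower bounds. ∎

For later use, (11) and Schur's lemma also give, under the hypotheses of theorem 2 and for $\sigma=0$,
$$\mathbb E|H^{-1}f(X)|^2\le\frac{2\widetilde R}{n\kappa^2}. \tag{13}$$
This inequality is unchanged by scaling $K$ and $\rho$ together.

### C.4 Proof of theorem 3

Write $\mathcal E=\mathcal E(n,d)$, and assume $\mathcal E\le1$.

*The term $1/n$.* Take $K\equiv1/n$, $\rho=1$, $f\equiv1$ and $\sigma=0$. Then $R=1/4$. Since $n\kappa\in[1,2]$, we have $L_0\in[1/3,1/2]$, and so $\widetilde R\ge\frac14(1-\frac1{9n})^{-1}$. Hence $\mathcal E\ge1/(9n)$.

*Accuracy forces concentration.* Let $\nu=(d-1)/2$ and $F_J(t)=((1+t)/2)^J$. These functions define positive semidefinite kernels, and the beta integral gives
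$$m_J:=\mathbb EF_J(x\cdot x')=\prod_{i=0}^{J-1}\frac{\nu+i}{2\nu+i}.$$
Thus $m_J\to0$, $m_{J+1}\ge m_J/2$ and $m_{2J}\ge e^{-\nu}m_J$. Choose $J$ with $1/4<nm_J\le1/2$, and set $K(x,x')=F_J(x\cdot x')$. Use a subscript $m$ for the design of $m$ unit-penalty points, and put $Z=1+s_{n-1}(x)\in[1,2]$. Define $\tau_*$ and $S_*$ at $\rho=1$.

Let $V$ and $\widetilde V=\Upsilon/(1-\Upsilon)$ be the coefficients of $\sigma^2$ in $\mathbb ER$ and $\widetilde R$. We integrate $|V-\widetilde V|\le\mathcal E\widetilde V$ along two families.

First, let $\rho$ run from 1 to infinity. The mean posterior variance has derivative $V$. Differentiating (1) shows that $n\kappa-\rho=S(1/\kappa)$ has derivative $\widetilde V$. Both tend to $K_0=1$. Hence $|\bar s_n-S_*|\le\mathcal E$ at $\rho=1$.

Second, keep $\rho=1$ and replace $\lambda_k$ by $\lambda_k/(1+t\lambda_k)$, for $t\ge0$. Then $\partial_tH=-\mathbb E_x\mathbf k\mathbf k^\top$, so $\partial_t\mathbb E\operatorname{tr}H^{-1}=V$. The reciprocal $\tau_t$ of the corresponding $\kappa$ solves $\tau_t(1+S(\tau_t+t))=n$, which gives $\partial_t\tau_t=\widetilde V$. Both quantities tend to $n$. At $t=0$ we have $\mathbb E\operatorname{tr}H^{-1}=n\mathbb EZ^{-1}$, and therefore
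$$\Big|\mathbb EZ^{-1}-\frac1{1+S_*}\Big|\le\mathcal E .$$

By (7) and lemma 1, $0\le\bar s_{n-1}-\bar s_n\le m_{2J}\le1/(2n)$. With $Z'$ an independent copy of $Z$, we conclude that
$$\frac{\operatorname{Var}Z}4\le\mathbb E\frac{(Z-Z')^2}{2ZZ'}=\mathbb EZ\,\mathbb EZ^{-1}-1\le C(\mathcal E+1/n). \tag{14}$$

*Concentration is limited by dimension.* Let $\bar P$ be the average of $P_{n-2}$ over its design points. By (7), $\mathbb E[Z\mid x,x_1]$ is a constant minus a rotation-invariant function $\zeta(x,x_1)$. Jensen's inequality gives $\zeta\ge\bar P^2/2$, and lemma 1 gives $\mathbb E\zeta\le1/(2n)$. Given $x$, the centred projections of $Z$ on the individual design points are orthogonal. Hence
$$\operatorname{Var}Z\ge(n-1)\Big(\frac14\mathbb E\bar P(x,x')^4-\frac1{4n^2}\Big).$$
Each $\lambda_k$ is at most $\mathbb E|K|=m_J\le1/(2n)$, and $\bar e_{n-2,k}\le n$. Consequently,
$$\mathbb E[\bar PK]=\sum_kN_k\lambda_k^2(1-\lambda_k\bar e_{n-2,k})\ge m_{2J}/2 .$$
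Hölder's inequality and $\mathbb EK^{4/3}\le m_J$ now give
$$\mathbb E\bar P^4\ge\frac{m_{2J}^4}{16m_J^3}\ge\frac{e^{-2d}}{64n}.$$
Thus $\operatorname{Var}Z\ge ce^{-2d}-1/n$. Combining this with (14) and $\mathcal E\ge1/(9n)$ proves the theorem. ∎

## D Proofs and supporting results for section 4

Implied constants are now absolute. The hypothesis of theorem 4 allows us to take $n$ large. Write $\kappa_-=\kappa(n/\ell)$ and $\kappa_+=\kappa(n\ell)$, so that $\kappa_+\le\kappa\le\kappa_-$. We use two published inequalities for sums of independent symmetric matrices.

- *Chernoff* [20, Theorem 5.1.1]. If the summands have dimension $m$ and satisfy $0\preceq T_i\preceq LI$, then $\mathbb P(\|\sum T_i\|\ge t)\le m2^{-t/L}$ for $t\ge2e\|\sum\mathbb ET_i\|$.
- *Intrinsic Bernstein* [20, Theorem 7.7.1]. Suppose $\mathbb ET_i=0$, $T_i\preceq LI$ and $\sum\mathbb ET_i^2\preceq V$, and let $v=\|V\|$. For $t\ge\sqrt v+L/3$,
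$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum T_i\big)\ge t\Big)\le\frac{4\operatorname{tr}V}v\exp\Big(\frac{-t^2/2}{v+Lt/3}\Big).$$

**Lemma 6.** *Let $\mathcal G$ be the event that*
$$H\succeq\tfrac12n\ell\kappa_+I\qquad\text{and}\qquad\|g\|^2\le\kappa_-\|g\|_K^2+\tfrac2n|g(X)|^2\ \text{ whenever }\|g\|_K<\infty. \tag{15}$$
*If $d\ge C\log n$, then $\mathbb P(\mathcal G)\ge1-C/n$.*

*Proof.* Put $T=n\ell\kappa_+$. Let $F$ be the kernel with eigenvalues $T^{-1}\lambda_k\kappa_+/(\lambda_k+\kappa_+)$, all at most $1/(n\ell)$. Then $TF\preceq K$ and $\rho+TF(1)=T$. Thus $H\succeq T(I+E)$, where $E$ is the off-diagonal part of the Gram matrix of $F$.

We have $\mathbb EF^2\le1/(n\ell)$. By (3) with $a=n^{-1/10}$ and a union bound, all entries satisfy $E_{ij}^2<a$ outside an event of probability $C/n$. Apply the scalar Chernoff bound to the terms $E_{ij}^2\mathbf 1\{E_{ij}^2<a\}$, conditionally on $x_i$. It follows that, with probability at least $1-C/n$, every row of $E$ has squared norm at most $6/\ell$.

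Fix disjoint index sets $A,B$ and condition on the points in $B$. The rows $v_i$ of $E_{AB}$ are independent, and $\mathbb Ev_iv_i^\top\preceq F_B/(n\ell)$, where $F_B$ is the Gram matrix on $B$. Apply the matrix Chernoff bound to $v_iv_i^\top\mathbf 1\{|v_i|^2\le6/\ell\}$. On the row-norm event, except with probability $n^{-2}$,
$$\|E_{AB}\|^2\le C(\|F_B\|+\log n)/\ell\le C(\|E\|+\log n)/\ell .$$
Recursive halving of the index set writes $E$ as a sum of $\lceil\log_2n\rceil$ matrices, each a direct sum of symmetrised blocks of this form. There are fewer than $n$ blocks in total. With probability at least $1-C/n$, therefore,
$$\|E\|^2\le C(\log n)^2(\|E\|+\log n)/\ell ,$$
which gives $\|E\|\le1/2$ for large $n$.

For the second assertion, let $z(x)$ concatenate the vectors $(N_k\lambda_k/(\lambda_k+\kappa_-))^{1/2}\psi_k(x)$. Then $|z(x)|^2\le n/\ell$ and $\Sigma=\mathbb Ezz^\top\preceq I$. Apply the Bernstein bound to $(\Sigma-z(x_j)z(x_j)^\top)/n$, with $L=1/n$ and $V=(\Sigma+\Pi)/\ell$, where $\Pi$ is any rank-one projection. Doing this in finite truncations and taking the monotone limit gives
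$$\Sigma-\frac1n\sum_jz(x_j)z(x_j)^\top\preceq\frac12I$$
except with probability $4ne^{-c\ell}$. Every $g$ with finite kernel norm can be written as $g=w\cdot z$ with $|w|^2=\|g\|^2+\kappa_-\|g\|_K^2$. Evaluating the last display at $w$ gives (15). ∎

*Proof of theorem 4.* Let $\eta=n^{-\gamma_1}$, for a small absolute $\gamma_1>0$ chosen below. By the hypothesis, we may assume that $\eta\chi^2$ is small. Set
$$\rho_1=\rho+\eta n\kappa_+,\qquad t=\eta/\kappa_- .$$
Let $K'$ have eigenvalues $\lambda'_k=\lambda_k/(1+t\lambda_k)$, and let $f'=\sum_kf_k/(1+t\lambda_k)$. We compare three problems with the same inputs and noise:
$$0:\ (K,\rho,f),\qquad1:\ (K,\rho_1,f),\qquad2:\ (K',\rho_1,f').$$
In problem $i$, let $g_i$ be the target minus its estimate, and let $\alpha_i$ be the coefficient vector $H^{-1}y$. Primes on quantities from (1)–(2) refer to problem 2.

*Step 1: the predictions are close.* The function $m(\tau)=\tau(\rho+S(\tau))$ is increasing and concave. It satisfies $m(\tau_*)=n$, $m(1/\kappa_+)=n\ell$ and $\tau_*\,\partial_\tau m(\tau_*)=n(1-\Upsilon)$. Concavity gives $1-\Upsilon\ge1/\chi$. Also $\partial_\tau m=\rho+\sum_kN_k\lambda_k(1+\lambda_k\tau)^{-2}$, so $\partial_\tau m\ge n/(4\chi\tau_*)$ on $[\tau_*/2,2\tau_*]$.

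The number $\tau'=1/\kappa'$ solves $\tau(\rho_1+S(\tau+t))=n$. On the same interval, the left side differs from $m(\tau)$ by $O(\eta n)$. Hence $\tau'=\tau_*(1+O(\eta\chi))$. Moreover,
$$L'_k=\frac{\lambda_k\tau'}{1+\lambda_k(\tau'+t)},\qquad(1-L'_k)f'_k=\frac{f_k}{1+\lambda_k(\tau'+t)} .$$
It follows that $\widetilde R'=\widetilde R(1+O(\eta\chi^2))$.

*Step 2: theorem 2 applies to problem 2.* We have $K'_0=S(t)\le S(1/\kappa_-)/\eta\le n\kappa_-/\eta$, so $\Gamma'\le1+\chi/\eta^2$. Also $\varepsilon\le2/n$. For small enough $\gamma_1$, theorem 2 applies with relative error $C\chi^Cn^{-c}$.

We next bound the contribution of $\mathcal G^c$. The event $\mathcal G$ is rotation invariant, and hence independent of each individual $x_j$. All $\lambda'_k$ are at most $1/t$, and $n/(t\rho_1)\le\chi/\eta^2$. Without noise,
$$\|g_2\|^2\le2\|f'\|^2+\frac{2|f'(X)|^2}{t\rho_1},\qquad\widetilde R'\ge(1+\tau'/t)^{-2}\|f'\|^2 .$$
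The conditional coefficient of $\sigma^2$ is at most
$$\frac n{\rho_1^2}\sum_kN_k\lambda_k'^2\le9\Upsilon'\Big(\frac n{t\rho_1}\Big)^2,$$
because $\lambda'_k=L'_k(\lambda'_k+\kappa')\le3L'_k/t$. Thus $\mathcal G^c$ contributes at most $C(\chi/\eta)^4\widetilde R'/n$. Taking $\gamma_1\le1/8$, we obtain
$$\mathbb E[\|g_2\|^2\mathbf 1_{\mathcal G}]=\widetilde R\,(1+O(\chi^Cn^{-c})). \tag{16}$$

*Step 3: problems 1 and 2 are close on $\mathcal G$.* Since $\rho_1\le2n\kappa_-$, (15) gives
$$\|g\|^2\le4\kappa_-\big(\|g\|_K^2+|g(X)|^2/\rho_1\big). \tag{17}$$
Let $\mathcal T$ be the integral operator of $K$, and choose the representative of $f'$ for which $f=f'+t\mathcal Tf'$ pointwise. The normal equations give $\rho_1\alpha_i=g_i(X)+\xi$ for $i=1,2$, and
$$g_1=f-\mathbf k^\top\alpha_1,\qquad g_2+t\mathcal Tg_2=f-\mathbf k^\top\alpha_2 .$$
Hence $\varphi=g_1-g_2$ satisfies $\varphi=t\mathcal Tg_2-\mathbf k^\top\varphi(X)/\rho_1$. Taking the kernel inner product with $\varphi$,
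$$\|\varphi\|_K^2+|\varphi(X)|^2/\rho_1=t\langle g_2,\varphi\rangle_{L^2}.$$
By (17), on $\mathcal G$,
$$\|g_1-g_2\|\le4\eta\|g_2\|,\qquad\rho_1|\alpha_1-\alpha_2|^2\le4t\eta\|g_2\|^2. \tag{18}$$

*Step 4: problems 0 and 1 are close on $\mathcal G$.* Put $H_1=H+(\rho_1-\rho)I$. On $\mathcal G$ we have $(\rho_1-\rho)\|H^{-1}\|\le\eta$. Since $H$ and $H_1$ commute,
$$H_1^{-2}\preceq H^{-2}\preceq(1+\eta)^2H_1^{-2}.$$
Their variance terms therefore agree within a factor $(1+\eta)^2$. With (16) and (18), this proves the theorem when $f=0$.

Now let $\sigma=0$. The function $g_1-g_0$ is the $(K,\rho_1)$ fit to the data $v=(\rho_1-\rho)\alpha_0$. Any such fit $g$ satisfies $\rho_1\|g\|_K^2+|g(X)|^2=v\cdot g(X)\le|v|^2$. Using (17), $|\alpha_0|\le2|\alpha_1|$ and (18),
$$\|g_1-g_0\|^2\le16\kappa_-(\rho_1-\rho)|\alpha_1|^2\le C\eta n\kappa_-\kappa_+|\alpha_2|^2+C\eta^2\|g_2\|^2 .$$
By (13) applied to problem 2, the right side has expectation $O(\eta\chi\widetilde R)$. The triangle inequality, (16) and (18) prove the theorem when $\sigma=0$. Both $R$ and $\widetilde R$ are sums of their bias and variance terms, so the general case follows. ∎

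**The Gaussian spectrum.** For the Gaussian kernel, $\lambda_k$ is proportional to the modified Bessel function $I_{k+d/2-1}(\beta)$, with a factor independent of $k$ [14]. Recall that $I_\nu-I_{\nu+2}=2(\nu+1)I_{\nu+1}/\beta$ and $0<I_{\nu+1}<I_\nu$. These facts and the formula for $N_k$ show that $\lambda_k$ is decreasing, and that
$$\frac\beta{2k+d+\beta}\le\frac{\lambda_{k+1}}{\lambda_k}\le\frac\beta{2k+d},\qquad\frac{k+d-2}{k+1}\le\frac{N_{k+1}}{N_k}\le\frac{k+d}{k+1}. \tag{19}$$
Put $\mu_k=N_k\lambda_k$ and $M_k=N_0+\dots+N_k$. Then $c_\beta/(k+1)\le\mu_{k+1}/\mu_k\le\beta/(k+1)$, and so $\sum_{j\ge k}\mu_j\le e^\beta\mu_k$. From (1) with $\rho=0$,
$$M_{k-1}\le m/2\ \Rightarrow\ m\kappa(m)\le2e^\beta\mu_k,\qquad N_k\ge2m\ \Rightarrow\ m\kappa(m)\ge\mu_k/2. \tag{20}$$
For the first implication, use $m\le M_{k-1}+\sum_{j\ge k}\mu_j/\kappa(m)$. For the second, $N_k\ge2m$ forces $\lambda_k\le\kappa(m)$, and then $m\ge\mu_k/(2\kappa(m))$.

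*Proof of proposition 1.* (a) Let $J=\lceil3\log n\rceil$ and $T=\sum_{j\ge J}c_j$. The kernel $\sum_{j\ge J}c_j(x\cdot x')^j$ is dominated by $K$ and has trace $T$. By (5), its eigenvalues are at most
$$T\,\mathbb E|x\cdot x'|^J\le T\big(2^{-J}+(3/4)^{(d-1)/2}\big)\le T/(2n\ell).$$
The sum in (1) at $\kappa=T/(2n\ell)$ is therefore at least $n\ell$, so $\kappa_+\ge T/(2n\ell)$. Also $\kappa_-\le\ell K_0/n$.

(b) By (19), $N_{j+1}\ge2N_j$ for $j\le d-4$. Let $k$ be the largest index with $M_{k-1}\le n/(2\ell)$, and put $k'=k+\lceil\log_2(8\ell^2)\rceil$. For large $n$, $k'\le3\log n\le d-4$. Hence $N_k\ge M_k/2>n/(4\ell)$ and $N_{k'}\ge2n\ell$. By (20),
$$\chi\le4e^\beta\ell^2\mu_k/\mu_{k'}\le4e^\beta\ell^2(k'/c_\beta)^{k'-k}\le\exp(C_\beta(\log\log n)^2).\qquad∎$$

## E Proofs for section 5

*Proof of proposition 2.* (a) For large integers $k\ge a$, take $d=ak$ and $n=\lfloor\sqrt{N_kN_{k+1}}\rfloor$. By (19), $N_{k+1}/N_k\asymp a$ and
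$$k\log a\le\log n\le(k+1)\log(e(a+1)).$$
Thus $d/\log n\asymp a/\log a$ and $d\le a\log n$. Let $a\to\infty$, choosing $k=k(a)$ large enough that $\omega(n)\ge a$.

Both $M_k/n$ and $n/N_{k+1}$ are $O(a^{-1/2})$. By (20), $n\kappa\asymp_\beta\mu_{k+1}$. Consequently,
$$\Upsilon\le\frac{M_k}n+\frac{\lambda_{k+1}\sum_{j>k}\mu_j}{n\kappa^2}=O_\beta(a^{-1/2}),\qquad\max_{j\le k}(1-L_j)\le\frac\kappa{\lambda_k}=O_\beta(a^{-1/2}).$$
Hence $\widetilde R\to0$. Theorem 4, proposition 1(b) and Markov's inequality give $R\to0$ in probability.

(b) Choose $k$ with $M_k\le n<M_{k+1}$, and put $z=d/(k+1)$. Counting monomials gives $M_{k+1}\le(e(1+z))^{k+1}$. Thus $d\le A\log n$ implies $z\le A(1+\log(1+z))$, so $z\le C_A$. By (19), $M_{k+1}/M_k\le2+z$. Therefore $m:=M_k\ge c_An$.

Let $Y$ be the $n\times m$ matrix of orthonormal harmonics of degree at most $k$, evaluated at the inputs. Then $|Y|^2=nm$. Write $H=Y\Lambda Y^\top+G$, where $\Lambda$ is the diagonal matrix of their eigenvalues and $G$ contains the higher degrees. The matrix $H$ is almost surely invertible. Keeping only the low degrees of the fitted noise and applying Cauchy–Schwarz,
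$$R/\sigma^2\ge|\Lambda Y^\top H^{-1}|^2\ge\frac{Q^2}{nm},\qquad Q:=\operatorname{tr}(Y\Lambda Y^\top H^{-1})=n-\operatorname{tr}(GH^{-1}).$$
The matrix $B=\lambda_kYY^\top+G$ satisfies $(\lambda_k/\lambda_0)H\preceq B\preceq H$. Hence
$$Q\ge n-\operatorname{tr}(GB^{-1})=\lambda_k\operatorname{tr}(Y^\top B^{-1}Y)\ge\frac{\lambda_k(nm)^2}{\operatorname{tr}(Y^\top BY)} .$$
Orthogonality of the harmonics gives
$$\mathbb E\operatorname{tr}(Y^\top BY)=\lambda_k\big(nm^2+n(n-1)m\big)+nm\sum_{j>k}\mu_j\le(2+e^\beta)\lambda_kn^2m .$$
By Markov's inequality, $Q\ge m/(4+2e^\beta)$ with probability at least $1/2$. On this event, $R\ge c_\beta\sigma^2m/n\ge c_{A,\beta}\sigma^2$. ∎
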